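# Nash Stability in Hedonic Diversity Games: One Ratio per Agent Is Already Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hedonic diversity game (HDG), every agent is red or blue and judges a coalition by its fraction of red agents. Boehmer and Elkind (2020) prove that deciding whether an HDG has a Nash stable outcome is NP-complete when each agent approves at most four ratios, and Darmann (2023) lowers this number to two. For anonymous games, one approved size per agent makes the problem easy, and Boehmer and Elkind leave open whether this carries over to HDGs. We show that it does not, unless P = NP: the problem is NP-complete when every agent approves exactly one ratio. We then prove NP-completeness for strict single-peaked preferences, even if every agent simply wants her own class to have the smallest share that meets a personal quota. Finally, for general dichotomous preferences, we show that the $n^{p+O(1)}$-time algorithm of Boehmer and Elkind for $n$ agents and a smaller class of fixed size $p$ is essentially optimal. Under the Strong Exponential Time Hypothesis, time $O(n^{p-1-\varepsilon})$ is impossible for every $p\ge5$ and $\varepsilon>0$.

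## 1 Introduction

The organizer of a workshop has to divide biologists and computer scientists into teams. Each participant cares about the mix of disciplines in her team, and will walk over to another table if this gives her a mix she likes better. The organizer knows that complicated preferences make such problems hard, so the registration form asks for a single number. It might ask for the one mix that the participant would be happy with. Or it might assume that everyone has come to meet the other discipline, and ask for the smallest share of colleagues from her own discipline that the participant needs. Can the organizer now tell whether there is a seating in which everyone stays put?

This is a question about Nash stability in *hedonic diversity games (HDGs)*, a model due to Bredereck, Elkind, and Igarashi (2019). Boehmer and Elkind (2020) show that deciding whether an HDG has a Nash stable outcome is NP-complete, and they consider two ways around this obstacle. The first is to limit the number of ratios that an agent approves. Their reduction uses four ratios per agent. For anonymous games with one approved size per agent they obtain a polynomial-time algorithm, and they leave the corresponding case of HDGs open. The second is to limit the size $p$ of the smaller class, for which they give an algorithm with running time $(np)^p\cdot\mathrm{poly}(n)$.

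**Our Contribution.** We determine how far both approaches can go, and we also settle the case of single-peaked preferences. All our results use only two classes.

First (Section 3), we show that the problem is NP-complete when every agent approves exactly one ratio. This answers the question of Boehmer and Elkind. With a single approved ratio, an agent has no choice of how to be satisfied, so the choices in a reduction must come from elsewhere. We take them from the *scale* of a coalition: coalitions with the same ratio but different sizes look identical to their members, yet offer different ratios to outsiders.

Second (Section 4), we prove NP-completeness for strict single-peaked preferences, the domain on which Bredereck et al. focus. The result holds even for the quota preferences of our opening example.

Third (Section 5), we show that for dichotomous preferences the problem is W[2]-hard with respect to $p$. Moreover, under the Strong Exponential Time Hypothesis (SETH), the exponent of $n$ in the algorithm of Boehmer and Elkind is optimal up to an additive constant.

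**Related Work.** The closest earlier results are those of Darmann (2023), who proves NP-completeness with two approved ratios per agent, and Ganian et al. (2023), who prove W[1]-hardness with respect to $p$ by a reduction from a group activity selection problem. We strengthen both. We are not aware of an earlier hardness result for Nash stability in single-peaked HDGs with two classes.

If all agents want to maximize the share of their own class, or all want to minimize it, then Nash deviations converge in polynomially many steps (Alimi et al. 2026). Individually stable outcomes exist in every HDG (Boehmer and Elkind 2020), although the corresponding dynamics may cycle (Brandt, Bullinger, and Wilczynski 2023). For anonymous games, hardness of Nash stability is due to Ballester (2004) and, for dichotomous preferences, to Peters (2016).

We borrow two devices. One is an agent who wants a homogeneous coalition and is pursued by others, as in the two-agent example of Bredereck et al.; the stalking agents of Boehmer and Elkind play a similar role. The other is to simulate coalition sizes by placing a single agent of the other class in each coalition, as in the core reduction of Bredereck et al.

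## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. An HDG has a set of $n$ agents, each of whom is red or blue. A coalition with $r$ red and $b$ blue agents has *type* $(r,b)$ and *ratio* $r/(r+b)$. It is *mixed* if $r,b\ge1$. Each agent has a weak order over the $O(n^2)$ possible ratios, and these orders form the input.

We describe coalitions by their *slope* $r/b\in[0,\infty]$, which is a strictly increasing function of the ratio. An *outcome* is a partition of the agents into coalitions, and the slope of an agent is the slope of her coalition.

A preference is *dichotomous* if it only distinguishes approved from disapproved slopes. In that case, an agent is *satisfied* if she approves her slope. A preference is *single-peaked* if slopes become weakly worse as one moves away from some peak in either direction.

A coalition of type $(r,b)$ makes the *red offer* $(r+1)/b$ to all red agents outside it, and the *blue offer* $r/(b+1)$ to all blue agents outside it. The empty coalition offers $\infty$ to red agents and $0$ to blue agents. An outcome is *Nash stable (NS)* if no agent strictly prefers an offer made to her, by one of its coalitions or by the empty coalition, to her own slope. This can be checked in polynomial time, so deciding whether an NS outcome exists is in NP. Note that a coalition makes no offer to its own members.

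We use two NP-complete problems (Garey and Johnson 1979). In **Vertex Cover**, we ask whether a graph has a set of at most $\kappa$ vertices that meets every edge. In **Monotone SAT**, we ask whether a CNF formula is satisfiable, where each clause is *positive* (it contains only unnegated variables) or *negative* (it contains only negated ones).

## 3 One Approved Ratio

**Theorem 3.1.** *Given a dichotomous HDG in which every agent approves exactly one ratio, it is NP-complete to decide whether it has a Nash stable outcome.*

*Proof.* We reduce from Vertex Cover. Let the graph have vertex set $[\nu]$ and edges $e_1,\dots,e_m$, where $m\ge1$ and $1\le\kappa\le\nu$.

We identify certain slopes with points of a grid. The red offer of a coalition lies some distance $d$ to its right, and its blue offer lies the same distance above it, where $d$ depends on the size of the coalition. Agents who receive their approved slope as an offer must be satisfied, so each coalition forces further coalitions. For each edge, these obligations climb a column until they turn into the row of one of its endpoints. Reaching the end of a row uses up many blue agents, and there are only enough of them for $\kappa$ rows.

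**Construction:** Let
$$A=6m,\qquad K=A+6,\qquad h=K(\nu+1),\qquad a_j=6j-4\quad(j\in[m]).$$
The following triples $(a,c,d)$ are called *tiles*. In each of them, $d$ divides both $a$ and $c$.

| Kind | Tile | Range |
|---|---|---|
| base | $(a,0,2)$ | $a\in\{0,2,\dots,A\}$ |
| column | $(a_j,c,2)$ | $j\in[m]$, $c$ even, $2\le c<K\max e_j$ |
| exit | $(a_j,Kv,1)$ | $j\in[m]$, $v\in e_j$ |
| row | $(a,Kv,3)$ | $v\in[\nu]$, $a\in\{0,3,\dots,A\}$ |

The tile $(a,c,d)$ has *position* $(a,c)$, *red target* $(a+d,c)$ and *blue target* $(a,c+d)$. Positions of tiles are called *nodes*. Let $U_R$ consist of $(0,0)$ and all red targets, and let $U_B$ consist of all blue targets.

Let $\tau$ be the number of tiles. We choose the following numbers, all of which are polynomially bounded:

- $J=18\tau+2$;
- $L$ is the smallest number of the form $2\cdot3^i$ that exceeds $h$;
- $E=2(\kappa+1)JL$;
- $M$ is the smallest number of the form $2\cdot3^i$ that exceeds $4EhL$;
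- $\beta=(\kappa+1)JM-1$ and $k_0=M/L$.

Both $L$ and $M$ are multiples of $6$, and $k_0$ is an integer. To a point $(a,c)$ with $0\le a\le3L$ and $c\in\{0,\dots,h\}$ we assign the slope
$$\sigma(a,c)=\frac{M+L+a}{M+c}\in(1,2).$$
For any two such points,
$$\sigma(a,c)=\sigma(a',c')\ \text{ and }\ e(a-a')\in\mathbb Z\text{ for some }e\in[E]\quad\Longrightarrow\quad(a,c)=(a',c').\tag{1}$$
Indeed, put $g=L+a-c$ and $g'=L+a'-c'$, both of which lie in $(0,4L]$. Equality of the slopes means $g/(M+c)=g'/(M+c')$. Hence $|g-g'|M=|g'c-gc'|\le4Lh<M/E$. Since $g-g'$ is a multiple of $1/e$, we get $g=g'$, and then $c=c'$ and $a=a'$. In particular, $\sigma$ is injective on integer points.

A *copy* of the tile $(a,c,d)$ is a coalition of type
$$\left(\frac{M+L+a}{d},\ \frac{M+c}{d}\right).$$
It has between $M/3$ and $2M$ agents of each color. Its slope is $\sigma(a,c)$, its red offer is $\sigma(a+d,c)$, and its blue offer is $\sigma(a,c+d)$.

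The blue agents are as follows.

- One *loner* approves $0$.
- For each node $z$, there are $3M$ blue *residents* approving $\sigma(z)$.
- For each slope $r/b$ with $b\in[\beta+1]$ and $r\in[2b]$ that is not in $\sigma(U_B)\cup\{1,\frac{k_0}{k_0+1}\}$, there are $2\beta+1$ blue *guards* approving it.

Let $P$ be the number of blue agents, and note that $P>\beta$. The red agents are as follows.

- There are $P-\beta$ *absorbers* approving $1$.
- For each node $z$, there are $3M$ red *residents* approving $\sigma(z)$. Each node $(A,Kv)$ with $v\in[\nu]$ has $J(M+L+A)$ additional red residents.
- For each slope $r/b$ with $b\in[P]$ and $r\in[3b]$ that is not in $\sigma(U_R)\cup\{1\}$, there are $3P+1$ red *guards* approving it.

The game can be constructed in polynomial time.

**Correctness:** ($\Rightarrow$) Let $W$ be a vertex cover with $|W|\le\kappa$, and pick $v_j\in e_j\cap W$ for each $j$. We call the following tiles, and their positions, *active*: all base tiles, the column tiles $(a_j,c,2)$ with $c<Kv_j$, the exit tiles $(a_j,Kv_j,1)$, and the row tiles of the vertices in $W$.

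Whenever a target of an active tile is a node, it is an active node:

- For a base tile, such a target lies on the base or equals some $(a_j,2)$.
- For a column tile, the blue target is active. The red target $(a_j+2,c)$ is not a node, because $c>0$ and $a_j+2\equiv1\pmod 3$.
- For an exit or row tile, the red target lies in the row of a vertex of $W$ or beyond its end. The blue target has odd height, so it is not a node.

We now fix the types of the coalitions in our outcome. We take a singleton for the loner, $\lceil(P-\beta)/k_0\rceil$ coalitions of type $(k_0,k_0)$, nine copies of every active tile, and $3J$ further copies of $(A,Kv,3)$ for every $v\in W$. Since $1+k_0\le M$ and $\kappa Jh<M$, the number of seats for blue agents is at most
$$(P-\beta)+M+18\tau M+\kappa J(M+h)=(P-\beta)+(\kappa+1)JM-M+\kappa Jh\le P.$$
All these coalitions have slope at most $2$, so there are at most $2P$ seats for red agents.

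Seat the loner, the absorbers and all residents of active nodes at their approved slopes; the numbers of coalitions were chosen to allow this. Fill the remaining seats arbitrarily. There are at least $6P+2$ red agents, namely the guards of $1/2$ and $3$, so more than $4P$ red agents are left over. Put all leftover agents into one last coalition. Both of its offers exceed $3$, and nobody approves such a slope.

Consider the other offers. The blue offer $0$ and the red offer $1$ are approved only by the loner and the absorbers, who are satisfied. No red agent approves $\infty$, and no blue agent approves $k_0/(k_0+1)$. Every remaining offer has the form $\sigma(z)$, where $z$ is $(0,0)$ or a target of an active tile. No guard of the relevant color approves it. If a resident approves it, then $z$ is her node by (1), so this node is active and she is satisfied. Thus the outcome is NS.

($\Leftarrow$) Fix an NS outcome. We proceed in four steps.

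*Step 1: the guards restrict the offers.* We first claim that
$$\text{every coalition of slope at most 2 has its red offer in }\sigma(U_R)\cup\{1\}.\tag{2}$$
Otherwise, $3P+1$ red guards approve the offer. Each of them is satisfied or belongs to the offering coalition, so each has slope at most $3$. But coalitions of slope at most $3$ contain at most $3P$ red agents in total.

The loner is in a coalition of some type $(0,t)$, whose red offer is $1/t$. By (2) we have $t=1$, so all absorbers are satisfied. Consequently,
$$\text{the coalitions of slope other than 1 contain at most }\beta\text{ blue agents in total.}\tag{3}$$
For a coalition of type $(k,k)$, property (2) gives $1/k=(L+a-c)/(M+c)$ for some $(a,c)\in U_R$. Thus $k\le2M\le\beta$, and no coalition at all has more than $\beta$ blue agents. It follows that
$$\text{every coalition of slope in }(0,2]\text{ has its blue offer in }\sigma(U_B)\cup\Big\{1,\tfrac{k_0}{k_0+1}\Big\}.\tag{4}$$
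Otherwise, $2\beta+1$ blue guards approve the offer. At most $\beta$ of them belong to the offering coalition and, by (3), at most $\beta$ are satisfied. So one of them would deviate.

A coalition containing an absorber has some type $(k,k)$, and its blue offer is $k/(k+1)<1$. By (4) we have $k=k_0$, so its red offer is $1+L/M=\sigma(0,0)$.

*Step 2: offers stay on the grid.* Call a node $(a,c)$ *occupied* if some coalition has slope $\sigma(a,c)$. Let such a coalition have type $(r,b)$, put $e=r-b\ge1$, and define its *step* as
$$d=\frac{M+c}{b}=\frac{M+L+a}{r}=\frac{L+a-c}{e}.$$
Then $d\le2L$, and $e=b(L+a-c)/(M+c)\le2L\beta/M<E$. The red offer is $\sigma(a+d,c)>1$, so (2) and (1) give $(a+d,c)\in U_R$. In particular, $d$ is an integer with $d\le A+3<K$, and hence $c+d\le h$. The blue offer is $\sigma(a,c+d)>1$, so we can apply (4) and (1) to it. Altogether,
$$d\in[K-1],\qquad(a+d,c)\in U_R,\qquad(a,c+d)\in U_B.\tag{5}$$

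The coalition has at most $2M$ agents of each color, whereas every node has at least $3M$ residents of each color. So if either point in (5) is a node, one of its residents receives her approved slope as an offer, and that node is occupied too. For the same reason, $(0,0)$ is occupied.

*Step 3: the possible steps.* We apply (5) to each kind of node.

- At a base node $(a,0)$, we have $d=2$. If $a$ is none of the numbers $a_j$, then $(a,2)$ is the only point of $U_B$ with first coordinate $a$ and height below $K$. If $a=a_j$, then $d$ divides both $M$ and $L+a_j$. As $M$ is twice a power of $3$ and $3\nmid L+a_j$, we get $d\le2$. Finally, $(a_j,1)\notin U_B$.
- At a row node $(a,Kv)$, we have $d=3$. Indeed, $3\mid a$, so the points of $U_B$ with first coordinate $a$ have height $2$ or a height of the form $Kv'+3$.
- At a node $(a_j,c)$ with $c>0$, there are two cases. If $d$ is even, then $(a_j,c+d)$ is a higher node of the same column. If $d$ is odd, then $c+d=Kv+1$ for some $v\in e_j$. Moreover, $a_j+d$ is odd, and points of $U_R$ with an odd first coordinate have height divisible by $K$. Thus $K\mid c$, and $d<K$ gives $d=1$ and $c=Kv$.

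*Step 4: the vertex cover.* By Steps 2 and 3, all base nodes are occupied, and hence so is $(a_j,2)$ for every $j$. A coalition at the highest occupied node with first coordinate $a_j$ must have an odd step. Therefore $(a_j+1,Kv)$ is occupied for some $v\in e_j$, and so are all later nodes of that row. Since $a_j+1\le A-3$, the set
$$W=\{v\in[\nu]:(A-3,Kv)\text{ is occupied}\}$$
is a vertex cover.

For $v\in W$, a coalition at $(A-3,Kv)$ offers $\sigma(A,Kv)$ to at least $J(M+L+A)$ red residents of $(A,Kv)$. They must all be satisfied, so the coalitions of this slope contain at least $J(M+Kv)\ge JM$ blue agents. These slopes are distinct and different from $1$. By (3), we have $|W|\cdot JM\le\beta$, that is, $|W|\le\kappa$. $\square$

**Remark 3.2.** Theorem 3.1 contrasts with the polynomial-time result for anonymous games (Boehmer and Elkind 2020, Theorem 3.3). The proof of that result in the arXiv version overlooks that a coalition makes no offer to its members. For example, if agents $1,2,3$ approve sizes $1,2,3$, respectively, then $\{\{1\},\{2,3\}\}$ is NS, although agent $3$ is not satisfied.

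The result itself is correct. Let $c_s$ be the number of coalitions of size $s$, and set $c_0=2$. An outcome is NS if and only if every agent approving size $s$ is in a coalition of size $s$ when $c_{s-1}\ge2$, and of size $s$ or $s-1$ when $c_{s-1}=1$. When $c_{s-1}=0$, she may fill any seat. These constraints link only consecutive sizes. They can therefore be solved by dynamic programming over $s$, storing $c_s$, the sum $\sum_{t\le s}tc_t$, and the number of seats in coalitions of size $s$ that are already reserved.

## 4 Strict Single-Peaked Preferences

An agent who approves one ratio has single-peaked preferences, but with many ties. The previous proof depends on these ties, since it uses unsatisfied agents to fill arbitrary seats. We now give a different reduction, for strict preferences.

**Definition 4.1.** An agent $\mathrm{Red}(x)$ is a red agent who ranks, from best to worst, the slopes in $[x,\infty]$ in increasing order and then the slopes below $x$ in decreasing order. An agent $\mathrm{Blue}(x)$ is a blue agent who ranks the slopes in $[0,x]$ in decreasing order and then the slopes above $x$ in increasing order. We say that these agents have *quota preferences*.

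Such an agent insists on a minimum share for her own class and, subject to that, wants this share to be as small as possible. Her preferences are strict and single-peaked with peak $x$. If nobody insists on a positive share, we obtain the Bakers and Millers games of Aziz et al. (2019).

Under quota preferences, an outcome is NS if and only if the following two conditions hold.

- Every $\mathrm{Red}(x)$ has a slope $y\ge x$ and receives no offer in $[x,y)$.
- Every $\mathrm{Blue}(x)$ has a slope $y\le x$ and receives no offer in $(y,x]$.

**Theorem 4.2.** *Given an HDG with strict single-peaked preferences, it is NP-complete to decide whether it has a Nash stable outcome. This holds even if all agents have quota preferences.*

*Proof.* We reduce from Monotone SAT. Let the variables be $[\nu]$, and let $V_j\neq\varnothing$ be the set of variables in clause $j\in[m]$.

Each clause is represented by a group of agents with a common peak $x$, who may split into coalitions of slope $x$. A part with $b$ blue agents has blue offer $xb/(b+1)$, and the choice of $b$ directs this offer to a variable. Its red offer $x+1/b$ stays close to $x$, which lets us forbid the values of $b$ that do not belong to the clause.

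**Construction:** Let $D=2m+2$, $K=6\nu+3$ and $X=2DK^2$. Let $Q$ be a prime with $2K^2<Q\le4K^2$. For each clause $j$, put
$$x_j=\begin{cases}X+j+\frac13&\text{if $j$ is positive,}\\ X+2D+j+\frac13&\text{if $j$ is negative,}\end{cases}\qquad T_j=\{3v,\ K-3v: v\in V_j\}.$$
For $v\in[\nu+1]$, let $f_v=3v/(3v+1)$. For $v\in[\nu]$, put
$$u_v=\lceil f_v(X+m+1)\rceil,\qquad u'_v=\lceil f_v(X+2D+m+1)\rceil.$$
Since $3/4\le f_v<1$ and $D\ge4$, we have
$$D<u'_v-u_v\le2D,\qquad f_vx_j\in\begin{cases}(u_v-\frac D2,\,u_v]&\text{if $j$ is positive,}\\ (u'_v-\frac D2,\,u'_v]&\text{if $j$ is negative.}\end{cases}\tag{6}$$

The agents are divided into *gadgets*. Every gadget except the first has a *range*, which is an interval containing the peaks of its members.

- The *start gadget* consists of $\mathrm{Blue}(0)$, $\mathrm{Red}(0)$, $\mathrm{Red}(1)$ and three agents $\mathrm{Blue}(1)$.
- The *variable gadget* of $v$ has two blue agents, $\mathrm{Blue}(u_v)$ and $\mathrm{Blue}(u'_v)$. It also has $u_v-D$ agents $\mathrm{Red}(u_v-D)$, $D$ agents $\mathrm{Red}(u_v)$, and $u'_v-D$ agents $\mathrm{Red}(u'_v-D)$. Its range is $[u_v-D,u'_v+1]$.
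- The *clause gadget* of $j$ has $K$ agents $\mathrm{Blue}(x_j)$ and $Kx_j$ agents $\mathrm{Red}(x_j)$. Its range is $\{x_j\}$.
- For each clause $j$ and each $b\in\{3,6,\dots,K\}\setminus T_j$, there is a *filter gadget*. With $w=x_j+1/b$ and $q=\lceil Qw\rceil$, it has $q$ agents $\mathrm{Red}(w)$ and $Q$ agents $\mathrm{Blue}(q/Q)$. Its range is $[w,w+2/Q]$.

The number of agents is polynomial. In a filter gadget, $w$ is not an integer and its denominator divides $b<Q$. Hence $Qw$ is not an integer, and
$$w<\frac qQ<\frac{q+1}{Q}<w+\frac2Q.\tag{7}$$

The range of variable $v$ is contained in $[f_vX-D,f_vX+3D]$, and $(f_{v+1}-f_v)X\ge3X/K^2=6D$. So the variable ranges are pairwise disjoint and lie in $(X/2,\,f_{\nu+1}X)$. The numbers $x_j$ and $x_j+1/b$, for $j\in[m]$ and $b\in\{3,6,\dots,K\}$, exceed $X$ and are pairwise more than $2/Q$ apart. Thus all ranges are pairwise disjoint.

**Correctness:** ($\Rightarrow$) Given a satisfying assignment, we partition each gadget separately.

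- The start gadget forms $\{\mathrm{Blue}(0)\}$, $\{\mathrm{Red}(1),\mathrm{Blue}(1)\}$ and $\{\mathrm{Red}(0),\mathrm{Blue}(1),\mathrm{Blue}(1)\}$.
- In the gadget of variable $v$, the agents $\mathrm{Red}(u_v-D)$ join $\mathrm{Blue}(u_v)$, and the agents $\mathrm{Red}(u'_v-D)$ join $\mathrm{Blue}(u'_v)$. The agents $\mathrm{Red}(u_v)$ join the first of these coalitions if $v$ is true, and the second otherwise. The slopes are $u_v$ and $u'_v-D$ in the first case, and $u_v-D$ and $u'_v$ in the second.
- For clause $j$, choose a variable $v\in V_j$ that satisfies it. Form two coalitions of slope $x_j$, with $3v$ and $K-3v$ blue agents.
- Each filter gadget forms one coalition.

All quotas are met, so it remains to check the offers made to agents who are not at their peaks.

In the start gadget, these agents have slope $1/2$. There is no red offer below $1/2$ and no blue offer in $(1/2,1]$.

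A red agent of variable $v$ who is not at her peak would need an offer in $[u_v,u'_v)$, and in this case $v$ is false. The other coalition of her gadget offers $u_v-D+1<u_v$. The red offers of the other variable gadgets lie in their own ranges, and all remaining red offers are at most $2$ or greater than $X$.

A red agent of a filter gadget would need an offer in its range. By (7), the red offers of the other filter gadgets lie in their own ranges. Clause gadgets only make red offers $x_j+1/b$ with $b\in T_j$, and these lie in no range. The red offers of the remaining gadgets are below $X$.

Finally, a blue agent of variable $v$ would need an offer in $(u'_v-D,u'_v]$ if $v$ is true, and in $(u_v-D,u_v]$ if $v$ is false. The blue offers of the start and variable gadgets are below $X/2$. Filter coalitions and the larger clause coalitions have slope above $X$ and at least $3\nu+3$ blue agents, so their blue offers exceed $f_{\nu+1}X$. Hence the only blue offers in the range of $v$ have the form $f_vx_j$, where $v$ satisfies clause $j$. By (6), these miss the relevant interval. Thus the outcome is NS.

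($\Leftarrow$) Fix an NS outcome. We first show that every gadget is a union of coalitions.

The agent $\mathrm{Blue}(0)$ is in a coalition of some type $(0,t)$. Therefore $\mathrm{Red}(0)$ has slope at most $1/t$, and her coalition makes a blue offer in $(0,1)$. Every blue agent other than $\mathrm{Blue}(0)$ has peak at least $1$, and so prefers this offer to slope $0$. All these agents are thus in mixed coalitions, and $t=1$. It follows that $\mathrm{Red}(1)$ has slope $1$.

The only red agents who accept a slope of at most $1$ are $\mathrm{Red}(0)$ and $\mathrm{Red}(1)$, so their coalitions contain all three agents $\mathrm{Blue}(1)$. This excludes a common coalition of type $(2,2)$. Hence $\mathrm{Red}(1)$ is in a coalition of type $(1,1)$, and $\mathrm{Red}(0)$ is in one of type $(1,b)$ with $b\ge2$. The former makes the blue offer $1/2$, which forces $b=2$. So the start gadget is a union of coalitions.

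We treat the other gadgets by induction, in increasing order of their ranges. Let $G$ be the next gadget, with range $[\ell,\ell']$ and $g$ blue agents. Let $\mathcal C$ be the set of coalitions that have slope at most $\ell'$ and are not part of an earlier gadget or of the start gadget.

The coalitions in $\mathcal C$ are mixed. By the quotas, they contain all blue agents of $G$, and all their red members belong to $G$. Their slopes are therefore at least $\ell$. Moreover, $G$ has fewer than $(g+1)\ell$ red agents. For clause and filter gadgets this holds because they have exactly $\lceil g\ell\rceil$ red agents. For a variable gadget, we have $u_v>4D$, and so
$$u_v+u'_v-D\le2u_v+D<3(u_v-D).$$
Hence $\mathcal C$ contains at most $g$ blue agents, and these are exactly the blue agents of $G$.

It remains to show that $\mathcal C$ contains all red agents of $G$. It contains at least $\lceil g\ell\rceil$ of them, which settles clause and filter gadgets. For a variable gadget, it contains at least $2(u_v-D)>u_v$ red agents, including some $\mathrm{Red}(u'_v-D)$. Her coalition has slope in $[u'_v-D,u'_v]$, so its red offer lies in $(u'_v-D,u'_v+1]$. A red agent of $G$ outside $\mathcal C$ would have slope above $u'_v+1$ and peak at most $u'_v-D$, so she would take this offer. This completes the induction.

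Now consider clause $j$. All coalitions of its gadget have slope $x_j$, so their numbers of blue agents are multiples of $3$ that sum to $K$. Suppose that one of these numbers, say $b$, is not in $T_j$. The corresponding coalition makes the red offer $w=x_j+1/b$. The filter gadget of $(j,b)$ is a union of coalitions, and by (7) it has more than $Qw$ red agents for its $Q$ blue agents. So one of its agents $\mathrm{Red}(w)$ has slope above $w$ and would deviate.

Thus all the numbers lie in $T_j$. Numbers of the form $K-3v$ lie strictly between $K/2$ and $K$, so they cannot sum to $K$ on their own. Some coalition therefore has $3v$ blue agents for a variable $v\in V_j$, and it makes the blue offer $f_vx_j$. We say that $j$ *selects* $v$.

Suppose that $v$ is selected by both a positive and a negative clause. By (6), $\mathrm{Blue}(u_v)$ has slope in $(u_v-D/2,u_v]$, and $\mathrm{Blue}(u'_v)$ has slope above $u'_v-D/2>u_v$. They are then in different coalitions, which together contain more than $u_v+u'_v-D$ red agents. This exceeds the number of red agents in the gadget, a contradiction. Hence, setting to true exactly the variables selected by positive clauses satisfies the formula. $\square$

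## 5 The Size of the Smaller Class

For every fixed size $p$ of the smaller class, the algorithm of Boehmer and Elkind runs in time $n^{p+O(1)}$. It guesses the sizes of the at most $p$ coalitions that meet this class. We show that such an enumeration is essentially unavoidable.

We use the following facts about deciding whether a $\nu$-vertex graph has a dominating set of size at most $\kappa$. This problem is W[2]-hard with respect to $\kappa$ (Downey and Fellows 1999). Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(\kappa)\nu^{o(\kappa)}$ for any computable $f$ (Chen et al. 2006). Under SETH, it cannot be solved in time $O(\nu^{\kappa-\varepsilon})$ for any fixed $\kappa\ge3$ and $\varepsilon>0$ (Pătraşcu and Williams 2010).

**Theorem 5.1.** *Deciding whether a dichotomous HDG with $n$ agents has a Nash stable outcome is W[2]-hard with respect to the size $p$ of the smaller class. Under ETH, it cannot be done in time $f(p)n^{o(p)}$ for any computable $f$. Under SETH, it cannot be done in time $O(n^{p-1-\varepsilon})$ for any fixed $p\ge5$ and $\varepsilon>0$.*

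*Proof.* Take a graph on $[\nu]$ and an integer $\kappa\in[\nu]$, and let $p=\kappa+1$. Write $\Gamma[v]$ for the set consisting of $v$ and its neighbors.

**Construction:** There is one blue loner, who approves only the slope $0$. There are $\kappa$ further blue agents and $\kappa(p+1)\nu$ red agents, all of whom approve every slope. Finally, each vertex $v$ has $p$ red *vertex agents*, who approve the slopes in
$$\{1/t:t\in[p]\}\ \cup\ \{p\nu+u:u\in\Gamma[v]\}.$$
The blue class is the smaller one and has size $p$, and $n=O(p^2\nu)$.

**Correctness:** ($\Rightarrow$) Let $W$ be a dominating set with $|W|\le\kappa$. For each $u\in W$, create a coalition of type $(p\nu+u,1)$ whose blue member is not the loner. Place the agents of each vertex in the coalition of a vertex that dominates it. They fit, because there are only $p\nu$ vertex agents. Fill the remaining seats with red agents who approve every slope, and leave everyone else alone. All agents are satisfied, so the outcome is NS.

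($\Leftarrow$) In an NS outcome, the loner is in a coalition of type $(0,t)$ for some $t\in[p]$. This coalition offers $1/t$ to every vertex agent, so all vertex agents are satisfied. The mixed coalitions contain at most $\kappa$ blue agents in total. Hence at most $\kappa<p$ red agents have slope at most $1$, and each vertex $v$ has an agent with slope $p\nu+u$ for some $u\in\Gamma[v]$. The vertices $u$ for which the slope $p\nu+u$ occurs therefore form a dominating set. There are at most $\kappa$ mixed coalitions, so this set has size at most $\kappa$.

The first two claims follow. For fixed $p$, the game has $O(\nu)$ agents and can be written down in time $\nu^{3+o(1)}$, even if all preferences are listed in full. For $p\ge5$ and, without loss of generality, $\varepsilon<1$, an $O(n^{p-1-\varepsilon})$-time algorithm would thus solve the dominating set problem in time $O(\nu^{\kappa-\varepsilon})$. $\square$

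## 6 Conclusions

Nash stability in HDGs remains NP-complete when each agent reports a single ratio, whether this is the only ratio she approves or her quota. For dichotomous preferences, the known dependence on the size of the smaller class is essentially optimal under SETH.

Two questions remain. The proof of Theorem 4.2 uses agents who treat the two sides of their peak very differently, so it does not cover the symmetric single-peaked preferences that appear in the experiments of Boehmer and Elkind. Also, the agents in Theorem 5.1 approve many ratios and are not single-peaked. We do not know whether the problems of Sections 3 and 4 are fixed-parameter tractable with respect to $p$.
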